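# Breaking the Square-Root Barrier for Planted Noisy k-XOR by Stochastic Propagation on Region Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planted noisy $k$-XOR, also called sparse learning parity with noise, is the problem of learning a hidden vector from noisy parities of $k$ random coordinates. The Kikuchi method solves it in time about $\binom n\ell$, where the level $\ell$ is dictated by the number of samples. For large $k$, a birthday argument reduces this cost to about its square root, and a quantum algorithm reduces it to about its fourth root.

We show that the square root is not the classical limit. We pass sampled messages, resembling those in the stochastic generalized belief propagation of Haddadpour et al., along a branching tree of regions. For every sufficiently large constant $k$, this solves detection in time $n^{O(1)}\binom n\ell^{0.478}$ with no logarithmic loss in the sample size. For $\ell\ge\ln n$, the same holds for exact recovery. The speedup of the known quantum algorithm is therefore less than quadratic for such $k$. We also prove that, as $k$ grows, our regions are as small as any tree that uses each sample once can have, and that no walk with this property can match them.

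## I. Introduction

Noisy $k$-XOR is a basic example of a learning problem in which samples can be traded for time. It is closely tied to planted constraint satisfaction, tensor completion and several cryptographic constructions (e.g., see [1]–[3]). With $n$ unknowns, about $n^{k/2}$ samples suffice in polynomial time, and fewer suffice in subexponential time [4], [5].

The standard way to obtain this trade-off is the Kikuchi method. Wein, El Alaoui and Moore [6] derived it from the free energy behind generalized belief propagation (GBP) [7], and Hastings [8] found it independently. At level $\ell$ it works with a matrix indexed by the $\ell$-subsets of the coordinates. Mao [9] and Schmidhuber and Hastings [10] recently removed the logarithmic losses from the trade-off. See [11]–[13] for other algorithms.

The remaining question concerns the constant in the exponent. Schmidhuber et al. [14] gave a quantum algorithm with cost roughly $n^{\ell/4}$, which is a prominent candidate for a super-quadratic quantum advantage [15]. Gupta et al. [16] then reached $n^{(1/2+\epsilon)\ell+k}$ classically for large $k$, by finding collisions between random walks in the Kikuchi graph. Their exponent is the birthday bound, and it leaves a quadratic quantum advantage. To our knowledge, it has been open whether a classical algorithm can go below this bound at a constant noise rate.

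We answer this question with a list-merging algorithm that has an analogue in another setting. Extending the stochastic belief propagation of [17], Haddadpour et al. [18] replaced the sum in a GBP update by a draw from a conditional distribution formed from the incoming messages. They observed that the saving depends on how the regions overlap, and can be several powers of the alphabet size. In our problem the alphabet is $\{1,\dots,n\}$. Merging two half-overlapping regions of size $w$ costs $n^{3w/2}$ by direct summation, but only about $n^{w/2}$ with sampled messages. At that price a branching tree of regions is as cheap as a chain. We show that it collects more signal than a chain, so its regions can be smaller.

Several ingredients have precedents. Sets of equations in which every unknown cancels were used in [19] and [16]. Merging lists of equations along a tree goes back to [20], and the half-overlap merge is the basic step of sieving for codes [21], [22]. Finding subgraphs of a random graph by joining lists of partial copies is studied in [23]. Our contribution is the comparison between trees and chains, with its sharp constant, and the resulting algorithm.

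Section II states the problem. Section III presents the algorithm, its guarantees and its limits. Section IV illustrates where the gain comes from, and the Appendix contains the longer proofs.

## II. Problem Statement

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$, and we set $0\ln0=0$. The arity $k$ is fixed and $n$ is sufficiently large in terms of it. In particular, $(n)_k\ge n^k/2$.

The function $\ln\frac{8p}{1-p}-\frac1{1-p}$ is strictly increasing on $(0,\frac12]$. Hence the equation

$$(1-p)\ln\frac{8p}{1-p}=1 \tag{1}$$

has a unique root $p^*\approx0.3949$ in this interval. We put

$$\alpha^*=4p^*(1-p^*)\approx 0.9558 .$$

The left side of (1) exceeds $1.0001$ at $p=0.395$, so $\alpha^*<0.9559$.

### B. Planted Noisy k-XOR

A sample consists of a *scope* $(i_1,\dots,i_k)$, which is a uniformly random tuple of distinct indices in $[n]$, and a *label* $y\in\{\pm1\}$. Unordered scopes can be ordered at random. We observe $m$ independent samples.

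In the *planted* model, $y=\eta\, z_{i_1}\cdots z_{i_k}$. Here $z\in\{\pm1\}^n$ is unknown and $\eta$ is an independent sign with known mean $\rho>0$. In the *null* model, $y$ is an independent uniform sign. *Detection* means distinguishing the two models, and *recovery* means finding $z$ up to a global sign.

We will often use the following bound. Take $d$ distinct samples and $f$ disjoint pairs among their $kd$ positions. Then

$$\Pr[\text{each pair carries equal indices}]\le \frac{n^{kd-f}}{((n)_k)^d}\le 2^dn^{-f}. \tag{2}$$

### C. The Kikuchi Method

For even $k$, the Kikuchi matrix $\mathbf W_\ell$ is indexed by the $\ell$-subsets of $[n]$. Its $(S,S')$ entry is the sum of the labels of the samples whose scope, as a set, is $S\triangle S'$. The underlying multigraph has average degree

$$\bar d_\ell\le m\binom k{k/2}(\ell/n)^{k/2}\le m(4\ell/n)^{k/2}.$$

In the planted model, $\mathbf W_\ell$ has an eigenvalue of at least about $\rho\bar d_\ell$. Both the classical and the quantum algorithm of [14] are therefore run at a level for which the null model satisfies

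$$\lambda_{\max}(\mathbf W_\ell)\le\rho\,\bar d_\ell . \tag{3}$$

We measure sample sizes against

$$m_\ell=\ell\Big(\frac n{4\ell}\Big)^{k/2}.$$

The next lemma shows that this is a fair benchmark, however well the matrix is analysed.

**Lemma 1.** *Let $k\ge4$ be even, $\rho$ constant, $k\le\ell=o(n)$ and $m\ge n$. If (3) holds with probability at least $1/2$ in the null model, then $m\ge m_\ell/(k\rho)$.*

*Proof.* Suppose that $m<m_\ell/(k\rho)$, so that $\rho\bar d_\ell<\ell/k$. Let $q=\lfloor2\ell/k\rfloor\ge\ell/k$. Each of the first $2q$ scopes has probability $o(1)$ of meeting another of them or of being repeated among the $m$ samples. So with probability $1-o(1)$ there are $q$ disjoint scopes that each occur once.

Split each of them into two halves. Consider the $2^q$ sets formed by one half of each scope and a fixed filler of $\ell-qk/2$ other indices. They index a principal submatrix that is the adjacency matrix of a $q$-cube with one sign per direction. Its largest eigenvalue is $q>\rho\bar d_\ell$, contradicting (3). ∎

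### D. Region Trees

**Definition 1.** A *region tree* is a rooted binary tree with leaves $1,\dots,D$, each having $k$ *ports*. An internal node is *branching* if neither child is a leaf. A *template* $H$ is a perfect matching of the $kD$ ports with no edge inside a leaf. It has $E=kD/2$ edges.

For $A\subseteq[D]$, let $\partial_H(A)$ be the number of edges with exactly one end in $A$. The *width* of $H$ is the maximum of $\partial_H(A)$ over the sets $A$ of leaves below a node.

This is the width of a carving in the sense of [24].

A template defines a graphical model. Each edge is a variable with alphabet $[n]$, and each leaf carries the factor $z_{i_1}\cdots z_{i_k}$. For a node $v$ with children $u$ and $u'$, let $P$ be the set of edges leaving $u$ or $u'$, and let $R$ be the set of edges leaving $v$. The exact message update is

$$\mu_v(\boldsymbol x_R)=\sum_{\boldsymbol x_{P\setminus R}}\mu_u\,\mu_{u'} . \tag{4}$$

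Direct evaluation takes $n^{|P|}$ operations. At a branching node of a template of width $w$, this can be $n^{3w/2}$.

## III. Stochastic Region-Tree Propagation

A batch of samples is, up to scale, an unbiased sampled version of the leaf factor. We keep every message in this sampled form, as a list. An *entry* at a node consists of one sample for each leaf below it and a partial matching of their ports, in which matched ports carry equal indices. The unmatched ports are *open*.

Once an entry of one incoming list fixes $\boldsymbol x_{P\setminus R}$, the entries of the other list that agree with it act as draws from the corresponding conditional distribution. Only these entries are visited. Unlike in [18], each message is computed once, and the averaging takes place at the root.

> **Algorithm 1.** Stochastic region-tree propagation.
>
> *Input:* a region tree, a family $\mathcal H$ of templates of width at most $w$, and $D$ disjoint batches of $M$ samples.
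>
> 1. The list of a leaf is its batch, with all ports open.
> 2. At each internal node, from the bottom up, do the following.
>    - For each entry of either child, and each subset of its open ports carrying distinct indices, file the entry and the subset under that set of indices and the entry's number of open ports.
>    - For each index set $J$ in use, and all counts $a,b$ with $a+b-2|J|\le w$, pair the items of the first child filed under $(J,a)$ with those of the second filed under $(J,b)$. Match the selected ports by index and list the resulting entries.
> 3. At the root, keep the entries whose matching belongs to $\mathcal H$ and whose edges carry distinct indices. Output their number $\hat N$ and the sum $Y$ of the products of their labels.

**Remark 1.** To estimate $z_1z_j$ for $j\ne1$, we use a *pinned* run. Mark the first port of leaf 1. Keep only those samples of the first batch that carry index 1 there, and overwrite that index with $j$. In Step 3, require also that no edge carries index 1. Each term of $Y$ is then $z_1z_j$ times a product of $D$ noise signs. ■

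**Theorem 1.** *Suppose that the tree has $G-1$ branching nodes, $k\le w\le n$, and $M\le8^k(n/w)^{k/2}$. Then Steps 1 and 2, pinned or not, take expected time*

$$n^{O(1)}\,2^{O(kD+Gw)}\,(n/w)^{w/2}.$$

*Proof.* Fix a node with $d$ leaves below it. We count its possible partial matchings with $f$ edges and $s=kd-2f\le w$ open ports.

There are at most $2^{f+d}$ ways to choose how many edges are created at each node. A node whose children have $a$ and $b$ open ports can create $j$ edges in $\binom aj\binom bjj!$ ways. This is at most $2^kw^j$ if one child is a leaf, and at most $2^ww^j$ otherwise. So there are at most $2^{O(kd+Gw)}w^f$ partial matchings.

By (2), the expected number of entries with $s$ open ports is at most

$$M^d\,2^{O(kd+Gw)}(w/n)^f\le2^{O(kD+Gw)}(n/w)^{s/2}.$$

The bound also holds in a pinned run, where at most one equality is replaced by a condition with fewer solutions. Each entry is filed at most $2^w$ times, and each pair that is examined yields a new entry. Summing over $s$ and over the nodes proves the theorem. ∎

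### A. Accuracy of the Algorithm

The next theorem is our main result.

**Theorem 2.** *For every $\alpha\in(\alpha^*,1)$ there is a constant $K$ with the following property. Let $k\ge K$, of either parity, let $2^{-k}\le\rho\le1$, and let $Kk\le\ell\le n^{1-K/k}$. Each of the following tasks can be solved in expected time*

$$n^{O(1)}\,2^{O(\ell)}\,(n/\ell)^{\alpha\ell/2},$$

*where the implied constants depend only on $\alpha$.*

*i) If $\rho^2m\ge e^{-k/K}m_\ell$, detection with error probability at most $e^{-\ell}+1/n$ under each model.*

*ii) If $\rho^2m\ge e^{-k/K}\big(1+\frac{\ln n}\ell\big)m_\ell$, both detection and recovery with error probability at most $1/n$.*

The proof is in the Appendix.

### B. The Overall Complexity Compared with the Kikuchi Method

**Corollary 1.** *There is an absolute constant $K$ such that the following holds. Let $\rho$ be constant, let $k\ge K(1+\ln\frac1\rho)$ be even, and let $Kk\le\ell\le n^{1-K/k}$ and $m\ge n$. If (3) holds with probability at least $1/2$ in the null model, then detection can be solved with error at most $e^{-\ell}+1/n$ in expected time*

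$$n^{O(1)}\binom n\ell^{0.478}.$$

*If $\ell\ge\ln n$, recovery can be solved with error at most $1/n$ in the same time.*

*Proof.* Lemma 1 gives $\rho^2m\ge(\rho/k)m_\ell$. For large $K$, this meets the hypotheses of Theorem 2 with $\alpha=0.9559$. The factor $2^{O(\ell)}$ is absorbed because $\alpha/2<0.478$ and $n/\ell\to\infty$. ∎

The explicit guarantees of [14] and [16] assume that $\rho^2\bar d_\ell$ is at least of order $\ell\log n$. In that regime, part ii) of Theorem 2 applies even for bounded $\ell$.

For large $k$, large $\ell/k$ and $\ell=n^{o(1)}$, the running times compare as follows.

| Algorithm | Exponent of $n$ |
|---|---|
| Power method on $\mathbf W_\ell$ [6] | $\ell$ |
| Colliding walks [16] | $(1/2+\epsilon)\ell$ |
| Algorithm 1 | $0.478\,\ell$ |
| Quantum Kikuchi method [14] | $\ell/4$ |

The speedup of the quantum algorithm is thus at most a power $1.912$.

### C. Optimality of the Width

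We consider two ways in which $D\ge1$ *distinct* samples can cancel, treating scopes as sets.

A *rainbow cycle of width $w$* is a sequence of sets $S_0,S_1,\dots,S_D=S_0$, each of size at most $w$, whose consecutive symmetric differences are the $D$ scopes. This includes every cycle of the level-$w$ Kikuchi graph that does not repeat a sample.

A *derivation of width $w$* is a binary tree with the samples at its leaves, such that the symmetric difference of the scopes below each node has size at most $w$ and is empty at the root. This is a read-once version of the Gaussian width of [25]. Every term of $Y$ in an unpinned run is a derivation.

**Theorem 3.** *For every $\epsilon\in(0,\frac12)$ there is a constant $K$ such that, if $k\ge K$, $\ell\ge Kk$ and $m\le e^{k/K}m_\ell$, then with probability at least $1-3/\ell$:*

*i) there is no rainbow cycle of width $(1-\epsilon)\ell$;*

*ii) there is no derivation of width $(\alpha^*-\epsilon)\ell$.*

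The proof is in the Appendix. At $m\approx m_\ell$, the algorithm of Theorem 2 with $\rho=1$ finds derivations of width $(\alpha^*+\epsilon)\ell$. So the constant $\alpha^*$ is sharp, and it lies strictly below the width at which rainbow cycles can appear.

**Remark 2.** Our constants $K$ are large and have not been optimized, and we claim no improvement for small $k$ such as $k=4$. Algorithm 1 uses memory comparable to its running time. Unlike [16], it needs the scopes to be random. Theorem 3 concerns structures that use each sample once, and is not a lower bound for arbitrary algorithms. ■

## IV. Examples

The signal in $Y$ is governed by the number of templates. If there are $L^E$ of them, batches of size slightly above $\rho^{-2}(n/L)^{k/2}$ suffice, provided that the variance can be controlled. We therefore want $L$ to be large for a given width $w$. The calculations below omit lower-order factors and serve only as illustrations.

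### A. A Chain

Scan the ports from left to right. Each port either opens an edge or closes one of at most about $w$ open edges. There are at most $2^{2E}w^E=(4w)^E$ templates, so $L\le4w$. This explains the constant 4 in $m_\ell$.

### B. A Branching Tree

Take a piece with $2w$ ports, leave $w$ of them open, and match the others among themselves. There are about $4^w(w/e)^{w/2}$ ways to do this, and a typical one can be scanned within width about $w$.

Now join many such pieces along a binary tree, matching half of the open ports at each merge. Each merge can be done in $\binom w{w/2}^2(w/2)!\approx(8w/e)^{w/2}$ ways. There is about one merge per piece, and a piece and a merge together create $w$ edges. Hence

$$L\approx4w\cdot\frac{\sqrt8}{e}\approx4.162\,w .$$

The tree beats the chain because $\sqrt8>e$. Optimizing the fraction of open ports gives $L\approx4w/\alpha^*\approx4.185\,w$.

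## Appendix: Proofs

### A. A Family of Templates

**Lemma 2.** *For every $\alpha\in(\alpha^*,1)$ there are positive constants $\delta,\sigma,C_0,G_1,K_1$ and an integer $B\ge4$ with the following property. Let $k\ge K_1$ and $\ell\ge K_1k$, and let $G\ge G_1$ be a power of two. Then there are an integer $t$ with $\ell\le kBt\le2\ell$, a region tree with $D=GBt$ leaves and $G-1$ branching nodes, and a family $\mathcal H$ of templates such that:*

*(a) every $H\in\mathcal H$ has width at most $\alpha\ell$;*

*(b) $\partial_H(A)\ge\frac{\sigma k}{80}\min(|A|,D-|A|,t)$ for all $H\in\mathcal H$ and $A\subseteq[D]$;*

*(c) any $f$ given edges belong to at most a fraction $2^{BG}(C_0/\ell)^f$ of $\mathcal H$;*

*(d) $|\mathcal H|\ge(4e^{3\delta}\ell)^E$.*

*Membership in $\mathcal H$ can be tested in time $2^D(kD)^{O(1)}$.*

*Proof.* Choose $p\in(p^*,\frac12)$ with $4p(1-p)<\alpha$, and define $\delta>0$ by

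$$4\delta=(1-p)\ln\frac{8p}{1-p}-1 .$$

We take $B$ even and large, then $\sigma$ small, and then $G_1$ and $K_1$ large. In this proof, $o(1)$ denotes a quantity that these choices make arbitrarily small, uniformly in $k$, $\ell$ and $G$. Put

$$s=\lceil\sigma k\rceil,\qquad t=\Big\lfloor\frac{4p\ell}{Bk}\Big\rfloor,\qquad h=(k-2s)t,$$

$$h_1=\Big\lfloor\frac{ph}{B-1}\Big\rfloor,\qquad h_0=h-(B-1)h_1,\qquad w_0=Bh_0 .$$

Then $\ell\le kBt\le2\ell$, $s\ge20$ and $(B-1)h_1\le h_0$.

Divide the leaves, from left to right, into $G$ *combs*, each consisting of $B$ *blocks* of $t$ leaves. Within a comb, the tree attaches the leaves one at a time. The combs are joined by a complete binary tree.

Each leaf has $s$ *left* ports, $s$ *right* ports and $k-2s$ *main* ports. Let $\mathcal H_0$ consist of all perfect matchings that obey the following rules.

1. The right ports of each block are matched to the left ports of the next block, cyclically. We call these $BG$ matchings *links*.
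2. No main edge lies inside a block, and exactly $h_1$ main edges join any two blocks of the same comb.
3. At each branching node other than the root, exactly $w_0/2$ main edges join the two subtrees.

Thus $w_0$ main edges leave each comb and each branching node other than the root. Let $\mathcal H$ be the set of members of $\mathcal H_0$ that satisfy (b). Membership is tested by checking the rules and all sets $A$.

*Width.* The first $i$ blocks of a comb are left by $ih_0+i(B-i)h_1\le w_0$ main edges. A partial block adds at most $h$. At most $4st$ link edges leave any interval of leaves, since each such edge touches the first or the last block that meets the interval. A single leaf is left by $k\le\ell/K_1$ edges. For all other nodes, the number of leaving edges is at most

$$w_0+h+4st\le4p(1-p)\ell+B^2+4\ell/B\le\alpha\ell .$$

This proves (a).

*Expansion.* In a uniform member of $\mathcal H_0$, the links are independent uniform matchings. Call a link *good* if any two sets of $a\le t/2$ leaves, one in each of its blocks, are joined by at most $0.9sa$ of its edges.

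For two fixed sets, this number of edges is hypergeometric. Hoeffding's bound [26] says that if $N$ draws without replacement each have success probability $\theta\le0.9$, then at least $0.9N$ succeed with probability at most $\exp(-N\,\mathrm{KL}(0.9\|\theta))$. With $\theta=a/t\le\frac12$, this is at most

$$\big(\sqrt2\,(a/t)^{0.9}\big)^{sa}\le(a/t)^{0.4sa}.$$

There are $\binom ta^2\le(t/a)^{5a}$ pairs of sets. As $s\ge20$, a link fails to be good with probability at most $\sum_{a\ge1}8^{-a}<\frac12$.

Suppose that all links are good, and let $A$ contain $a_u$ leaves of block $u$. The link from $u$ to $u+1$ contributes at least $s|a_u-a_{u+1}|$ to $\partial_H(A)$.

It also contributes at least $\frac s{20}\min(a_u,t-a_u)$. To see this, we may assume $a_u\le t/2$ by taking complements. If $a_{u+1}>1.05a_u$, the first bound suffices. Otherwise at most $0.95sa_u$ of the $sa_u$ link edges at these leaves stay inside $A$.

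If all $a_u\le t/2$, or all $a_u>t/2$, summing over the links gives (b). Otherwise $a_u\le t/2<a_{u+1}$ for some $u$. That link contributes at least $st/80$ if $a_u\ge t/4$, and at least $st/4$ if not. So (b) holds whenever all links are good, and

$$|\mathcal H|\ge2^{-BG}|\mathcal H_0|. \tag{5}$$

*Prescribed edges.* Call the left, the right or the main ports of one block a *class*. Each class has at least $\sigma\ell/B$ ports, and every edge joins two different classes. The family $\mathcal H_0$ is invariant under permutations within classes.

Fix a member of $\mathcal H_0$, and apply independent uniform permutations of the classes to the $f$ given edges, revealing one class at a time. An edge can land in the fixed matching only if its later end is sent to one specific port. If $f'$ such ends lie in a class of size $N$, this has conditional probability at most $1/(N)_{f'}\le(e/N)^{f'}$. Together with (5), this proves (c) with $C_0=eB/\sigma$.

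*Counting.* Let $Q=Bh=(1+o(1))4p\ell$ and $\tilde p=(B-1)h_1/h=p+o(1)$, so that $w_0=(1-\tilde p)Q$. The main edges inside a comb can be chosen in $(h!/h_0!)^B/(h_1!)^{\binom B2}$ ways. By Stirling's formula, the logarithm of this number is

$$Q\Big[\frac{\tilde p}2\ln\frac{Q}{e\tilde p}-(1-\tilde p)\ln(1-\tilde p)+o(1)\Big].$$

A branching node other than the root has $\binom{w_0}{w_0/2}^2(w_0/2)!$ choices, with logarithm

$$Q\Big[\frac{1-\tilde p}2\ln\frac{8(1-\tilde p)Q}e+o(1)\Big].$$

These two expressions add up to $\frac Q2[\ln(4\ell)+4\delta+o(1)]$.

There are $G$ combs and $G-2$ such nodes. The root has $w_0!$ choices, whose logarithm differs from twice the second expression by $O(Q)=o(1)\,GQ$. So the $GQ/2$ main edges contribute $\ln(4\ell)+4\delta+o(1)$ each to $\ln|\mathcal H_0|$.

Each link, with its factor $\frac12$ from (5), contributes at least

$$\ln\frac{(st)!}2\ge st\ln(4\ell)-st\ln\frac{8eB}\sigma .$$

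Link edges form a fraction $2s/k\le4\sigma$ of all edges, and $\sigma\ln(8eB/\sigma)=o(1)$. Therefore $\ln|\mathcal H|\ge E[\ln(4\ell)+4\delta-o(1)]$, which proves (d). ∎

### B. Proof of Theorem 2

**Parameters.** Take the constants of Lemma 2 and let $G_0=\max(G_1,20/\delta,2)$. Put $\ell'=\ell$ for part i) and $\ell'=\ell+\ln n$ for part ii). Let $G$ be the least power of two that is at least $G_0\ell'/\ell$. Then

$$10\ell'/\delta\le E\le2G_0\ell' .$$

In particular, $E=o(n)$. The constants $C_1$ and $C_2$ below depend only on $\alpha$, and $K$ is chosen last. For large $K$ and $n$ we have $2^{BG}\le n$.

Run Algorithm 1 with the family $\mathcal H$, with $w=\lfloor\alpha\ell\rfloor$, and with

$$M=\Big\lceil\rho^{-2}\Big(\frac n{4e^\delta\ell}\Big)^{k/2}\Big\rceil .$$

This uses $DM\le(8G_0/k)\,e^{-\delta k/2}\rho^{-2}(\ell'/\ell)\,m_\ell\le m$ samples. Since $kD+Gw=O(\ell')$, Theorem 1 gives the stated running time. Step 3 and the $n-1$ pinned runs fit within the same bound.

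**Mean.** Let $\iota=1$ in a pinned run and $\iota=0$ otherwise. In a pinned run we refer to the samples before overwriting. Call an edge *free* unless the run is pinned and the edge contains the marked port.

A choice $\omega\in[M]^D$ of one sample per batch *realizes* $H$ if both ends of each free edge carry the same index and these indices are distinct. In a pinned run, they must also avoid $\{1,j\}$, the marked port must carry $1$, and its partner must carry $j$.

A choice realizes at most one template, and it realizes a given one with probability

$$q=\frac{(n-2\iota)_{E-\iota}}{((n)_k)^D}.$$

Let $I_\omega$ indicate that $\omega$ realizes a member of $\mathcal H$. By Lemma 2(a), every such choice reaches the root, exactly once. Thus $\hat N=\sum_\omega I_\omega$, and its mean is $N=M^D|\mathcal H|q$. In the planted model,

$$(z_1z_j)^\iota\,Y=\sum_\omega I_\omega\,\eta_\omega ,$$

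where $\eta_\omega$ is the product of the $D$ noise signs. This sum has mean $\rho^DN$.

Put $\Theta=\rho^{2D}N$, so that $(\mathbb EY)^2=N\Theta$. Lemma 2(d) gives

$$\Theta\ge n^{-\iota}e^{2\delta E}\Big(1-\frac{E+1}n\Big)^E\ge n^{-\iota}e^{\delta E}\ge n^{-\iota}e^{10\ell'}. \tag{6}$$

Pinned runs are used only in part ii), so $\Theta\ge1$ in all cases.

**Variance.** Two choices that share no sample give independent terms. Suppose that $\omega$ and $\omega'$ agree exactly on $A\ne\varnothing$. Let $\theta_A$ be the largest conditional probability of $I_{\omega'}=1$, given scopes for $\omega$ that realize some $H\in\mathcal H$. Since $\mathbb E[\eta_\omega\eta_{\omega'}]=\rho^{2(D-|A|)}$,

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{A\ne\varnothing}V_A,\qquad V_A=\frac{(M\rho^2)^{D-|A|}\,\theta_A}\Theta .$$

Clearly $V_{[D]}=1/\Theta$. For any other $A$, fix scopes and a template $H$ that attain $\theta_A$. Write $a=|A|$, $\bar a=D-a$, $\partial=\partial_H(A)$ and $r=n/\ell$.

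Let $F$ be the set of free edges of $H$ inside $A$. Its size satisfies $f\le(ka-\partial)/2$. Let $\nu$ be the number of free edges of $H$ that touch $A$, so that $ka-f-2\le\nu\le ka$.

Any template $H'$ realized by $\omega'$ contains $F$, and the shared samples fix the indices of $\nu$ of its free edges. The conditional probability of realizing a given $H'$ is therefore at most

$$\frac{(n-2\iota-\nu)_{E-\iota-\nu}}{((n)_k)^{\bar a}}=q\,\frac{((n)_k)^a}{(n-2\iota)_\nu}\le q\,2^{ka}n^{f+2}. \tag{7}$$

By Lemma 2(c), there are at most $n(C_0/\ell)^f|\mathcal H|$ such templates. As $\Theta=(M\rho^2)^D|\mathcal H|q$, we obtain

$$V_A\le n^3\,2^{ka}(M\rho^2)^{-a}(C_0r)^f\le n^3C_1^{ka}r^{-\partial/2}. \tag{8}$$

We need a second bound when $1\le\bar a<t$. At most $(k\bar a+\partial)/2+1$ edges of $H$ lie outside $F$, and they cover at most $2kt\le\ell$ ports. So there are at most $\ell^{(k\bar a+\partial)/2+1}$ choices of $H'$.

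Moreover, $E-\iota-\nu\le(k\bar a-\partial)/2$. The left side of (7) is thus at most $2^{\bar a}n^{-(k\bar a+\partial)/2}$. Using $2M\rho^2\le r^{k/2}$, we get

$$V_A\le n\,r^{-\partial/2}. \tag{9}$$

Now $r\ge n^{K/k}$. If $K\ge1600/\sigma$, Lemma 2(b) gives

$$r^{-\partial/2}\le n^{-10\min(a,\bar a,t)}.$$

We sum over three ranges, using $2t\le D\le n$ and $C_1^k\le n$.

- For $a<t$, (8) gives a total of at most $\sum_{a\ge1}n^{3-8a}=O(n^{-5})$.
- For $1\le\bar a<t$, (9) gives a total of at most $\sum_{\bar a\ge1}n^{1-9\bar a}=O(n^{-8})$.
- For $a,\bar a\ge t$, (8) gives a total of at most $2^DC_1^{kD}n^{3-10t}\le e^{C_2\ell}n^{C_2+3-10t}$. We have $t\ge\ell/(Bk)\ge K/B$. So $n^t\ge n^{C_2}$ for large $K$, and $n^t\ge e^{C_2\ell}$ for large $n$. The total is at most $n^{-5}$.

Therefore

$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac1\Theta+n^{-4}. \tag{10}$$

**Detection.** Make an unpinned run, and declare the planted model if $Y^2>\lambda\hat N$, where $\lambda=e^{5\ell'}$. By (6), $\Theta\ge\lambda^2$.

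In the null model, conditionally on the scopes, the terms of $Y$ are uncorrelated signs. So the conditional mean of $Y^2$ is $\hat N$, and the error is at most $1/\lambda$.

In the planted model, (10) and Chebyshev's inequality give $Y^2\ge N\Theta/4$, except with probability $4/\lambda^2+4n^{-4}$. Markov's inequality gives $\lambda\hat N<N\Theta/4$, except with probability $4/\lambda$. These bounds imply the detection claims in both parts.

**Recovery.** In part ii), a pinned run has $\Theta\ge n^9$. By (10), the sign of $Y$ equals $z_1z_j$ except with probability $2n^{-4}$. A union bound over $j$ completes the proof. ∎

### C. Proof of Theorem 3

We first bound the number of templates on an arbitrary tree. For $s\in[0,\frac14]$, let $\pi=\pi(s)\in[0,\frac12]$ solve $\pi(1-\pi)=s$, and put

$$g(s)=\frac s2\ln\frac\pi{1-\pi}-\frac\pi2,\qquad g(0)=0 .$$

Then $g\le0$ and $g'(s)=\frac12\ln\frac\pi{1-\pi}$. Since $2\ln(1-\pi)+\frac1{1-\pi}\le1$ on $[0,\frac12]$, we also have

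$$-g(s)\le\frac s2\Big(1+\ln\frac1s\Big). \tag{11}$$

For nonnegative $j_{12},j_{13},j_{23}$, let $s_i$ be the sum of the two whose subscripts contain $i$. Define

$$\Gamma=\frac12\sum_is_i\ln s_i-\sum_{i<i'}j_{ii'}\ln j_{ii'} .$$

This function is homogeneous of degree one.

**Lemma 3.** *If $s_1,s_2,s_3\le\alpha^*/4$, then $\Gamma\le g(s_3)-g(s_1)-g(s_2)$.*

*Proof.* Consider a maximizer of $\Psi=\Gamma+g(s_1)+g(s_2)-g(s_3)$ on the compact polytope in question. If $s_1=0$ or $s_2=0$, then $\Psi=0$. If $s_3=0$, then $\Psi=2g(s_1)\le0$.

So assume that all $s_i$ are positive. Then all $j_{ii'}$ are positive too. Otherwise, moving a fraction $\theta$ towards an interior point would gain order $\theta\ln(1/\theta)$ and lose only $O(\theta)$.

Put $\xi_1=\pi(s_1)$, $\xi_2=\pi(s_2)$ and $\xi_3=1-\pi(s_3)$. Direct calculation gives

$$\Psi=\sum_is_i\ln\xi_i-\sum_{i<i'}j_{ii'}\ln j_{ii'}-\frac{\xi_1+\xi_2+\xi_3-1}2,\qquad\frac{\partial\Psi}{\partial j_{ii'}}=\ln\frac{\xi_i\xi_{i'}}{j_{ii'}} .$$

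The constraints $s_i\le\alpha^*/4$ are linear, so they have Lagrange multipliers $\lambda_i\ge0$. With $\zeta_i=\xi_ie^{-\lambda_i}$, stationarity reads $j_{ii'}=\zeta_i\zeta_{i'}$. Consequently,

$$\zeta_i(\zeta_1+\zeta_2+\zeta_3-\zeta_i)=s_i=\xi_i(1-\xi_i),\qquad\Psi=\sum_i\lambda_is_i-\frac{\xi_1+\xi_2+\xi_3-1}2 .$$

If all multipliers are positive, then every $s_i$ equals $s=p^*(1-p^*)$. In this case $\Psi=\frac s2\ln8+g(s)$, which is zero by (1).

If some multiplier vanishes, then $\zeta_1+\zeta_2+\zeta_3=1$, and so $\zeta_i\in\{\xi_i,1-\xi_i\}$ for each $i$. For $i=1,2$ we have $\zeta_i\le\xi_i<\frac12$, which forces $\zeta_i=\xi_i$. If also $\zeta_3=\xi_3$, then $\Psi=0$. Otherwise, with $u=2\xi_3-1\in(0,1)$,

$$\Psi=\tfrac12\big[(1-u^2)\operatorname{artanh}u-u\big]\le0 . \qquad ∎$$

**Lemma 4.** *On any region tree with $D$ leaves, at most $(2e^3k^2)^D(4w/\alpha^*)^E$ templates have width at most $w$.*

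*Proof.* We may assume $k\le w$. Fix the number $j$ of edges created at each internal node. There are at most $\binom{E+D}D\le(ek)^D$ ways to do so, and they determine the number of open ports at every node.

Let $\chi(s)=s\ln s-s$. Stirling's bounds give

$$\tfrac12\ln(s+1)\le\ln s!-\chi(s)\le1+\tfrac12\ln(s+1).$$

So the number of choices at a node whose children have $a$ and $b$ open ports satisfies

$$\binom aj\binom bjj!\le e^2(j+1)\exp\big[\chi(a)+\chi(b)-\chi(a-j)-\chi(b-j)-\chi(j)\big].$$

The product of the factors $e^2(j+1)$ over all nodes is at most $(2e^2k)^D$, by the inequality of arithmetic and geometric means.

With $c=a+b-2j$, the exponent equals $\Gamma+\frac12[\chi(a)+\chi(b)-\chi(c)]$, where $\Gamma$ is evaluated at $(s_1,s_2,s_3)=(a,b,c)$. Put $L=4w/\alpha^*$. By Lemma 3 and homogeneity,

$$\Gamma\le L\,[g(c/L)-g(a/L)-g(b/L)] .$$

The sum over the nodes now telescopes. The root has no open ports and each leaf has $k$. By (11), the exponents add up to at most

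$$D\Big[\tfrac12\chi(k)-L\,g(k/L)\Big]\le\frac{kD}2\ln L . \qquad ∎$$

*Proof of Theorem 3.* In both structures, each index occurs an even number of times among the $D$ samples. So their ports can be perfectly matched by equal indices.

**Few samples.** Let $D\le\ell/k$. There are at most $(kD)^E$ matchings. By (2), the probability that some $D$ samples cancel is at most

$$\Big[2e\cdot e^{k/K}\,\frac\ell D\Big(\frac{kD}{4\ell}\Big)^{k/2}\Big]^D\le(D/\ell)^D$$

for large $K$. The sum over these values of $D$ is at most $2/\ell$.

**Reordering.** Let $D>\ell/k$ and $\tau=\lfloor\epsilon\ell/(20k)\rfloor\ge\epsilon\ell/(40k)$. We partition the $D$ positions into groups of between $\tau$ and $3\tau$ positions. For a cycle, we use intervals, and each prefix splits at most one group.

For a tree, we repeatedly take a lowest node with at least $\tau$ unassigned leaves below it and make those leaves a group. The remainder is added to the last group. The leaves below a node $v$ split at most two groups, namely the last group and the first one formed at a proper ancestor of $v$.

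Permuting the samples within groups therefore increases the width by at most $6\tau k$. Hence one structure of width $w$ yields at least $(\tau/e)^D$ ordered sequences of samples that each give a structure of width $w+6\tau k$. Put $w'=w+\epsilon\ell/2$, which is at least $w+6\tau k+k$.

**Cycles.** Toggle the indices one port at a time, so that the current set has at most $w'$ elements. Match each port that inserts an index to the next port, cyclically, that deletes it.

To count these matchings, first choose which ports insert, in at most $4^E$ ways. Then choose the number $s_0\le E$ of edges that wrap around the starting point, and name these edges $1,\dots,s_0$. Each deleting port chooses one of at most $w'$ open edges. Finally, the edges left open receive their names, in $s_0!$ ways.

Every matching is described under $s_0!$ different namings, so this factor cancels. There are thus at most $(E+1)(4w')^E$ matchings. In part i), $4w'=4\ell(1-\epsilon/2)$.

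**Derivations.** Match two occurrences of an index at the node where they cancel. This gives a template of width at most $w'$. There are at most $4^D$ tree shapes, and Lemma 4 applies to each. In part ii), $4w'/\alpha^*\le4\ell(1-\epsilon/2)$.

**First moment.** In both cases there are at most $k^{O(D)}\big(4\ell(1-\epsilon/2)\big)^E$ patterns. By (2) and Markov's inequality, a structure with $D$ samples exists with probability at most

$$\Big(\frac e\tau\Big)^Dm^D\,2^Dn^{-E}\,k^{O(D)}\big(4\ell(1-\epsilon/2)\big)^E\le\Big[\frac{k^{O(1)}}\epsilon\,e^{k/K-\epsilon k/4}\Big]^D\le e^{-\epsilon kD/8}$$

for large $K$. Summing over $D>\ell/k$ and over the two cases gives at most $4e^{-\epsilon\ell/8}\le1/\ell$. Together with the bound for few samples, this proves the theorem. ∎
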